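# Stochastic Gradient Descent Needs Nearly Linear Width to Optimize Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a deep ReLU network must be for gradient methods to fit every separated training set of size $n$. Width of order $\sqrt n$ is enough to represent arbitrary labels. We prove that training from He initialization can require width $n/\mathrm{polylog}(n)$. We construct a linearly separable training set with separation $\Omega(1/\log n)$, and a network of logarithmic depth whose hidden layers all have at least $n/\mathrm{polylog}(n)$ neurons. With high probability, gradient descent and stochastic gradient descent, at every sufficiently small step size, keep the logistic training loss at or above $n^{-1/2}$ forever. The failure is created by training. Most of the data drive the network above its first layer toward a function that is positive on every feature vector available to one negative example. That example can then lower its loss only by shrinking its features, until all of its first-layer neurons are inactive. Thus even $n^2/\mathrm{polylog}(n)$ parameters per hidden layer do not guarantee global convergence.

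## 1 Introduction

Gradient descent (GD) and stochastic gradient descent (SGD) routinely train deep networks to zero loss, although the objective is neither convex nor smooth. Zou, Cao, Zhou and Gu (2018) and Allen-Zhu, Li and Song (2019) explained this for wide ReLU networks. If the $n$ inputs are separated by $\phi$, and each of the $L$ hidden layers has $\mathrm{poly}(n,L,1/\phi)$ neurons, then small-step GD and SGD from Gaussian weights find a global minimum. The polynomial of Zou et al. has degree up to 26 in $n$, and they proposed sharpening it. Zou and Gu (2019) reached degree 8 for the square loss.

How far can the degree fall? Counting parameters suggests $1/2$. Deep networks with about $\sqrt n$ neurons per layer can represent arbitrary labels (Yun et al., 2019; Vershynin, 2020). For smooth activations, random inputs and a specially scaled initialization, GD also succeeds at that size (Bombari et al., 2022). To our knowledge, no published lower bound rules out the same answer for deep ReLU networks on arbitrary separated data.

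We show that a general guarantee for He initialization must have degree at least 1. Our contributions are as follows.

- We give an explicit training set on which GD fails permanently, although every hidden layer has $n/\mathrm{polylog}(n)$ neurons and all layers are trained. The data are fixed before the weights are drawn, and a linear classifier fits them.
- We prove the same result for SGD with any batch size, under independent sampling or reshuffling.
- We control a trajectory that leaves the kernel regime. The data are tuned so that the initial rate of useful descent is almost the largest possible. An energy inequality then determines the direction of the output weights, without tracking activation patterns along the path.

The example uses depth $\log n$, widths that differ by polylogarithmic factors, and inputs whose norm is a polylogarithmic factor below the standard $\sqrt d$. It does not settle the case of exactly equal widths. Remark 4.3 states its scope in full.

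Section 2 reviews related work, and Section 3 defines the model and the example. Sections 4 and 5 state and prove the main theorems. Section 6 concludes. The static estimates are proved in the appendices.

## 2 Related Work

**Sufficient widths.** Du et al. (2019) proved global convergence for wide deep networks with smooth activations. Nguyen and Mondelli (2020) and Nguyen (2021) showed that one wide layer can suffice. For deep ReLU networks, Nguyen needs linear width under a designed initialization, and cubic width under LeCun initialization with a reduced output variance. Polylogarithmic width suffices when the data have a constant margin in the tangent feature space (Ji and Telgarsky, 2020; Chen et al., 2021). Separation alone does not give such a margin.

**Training near the parameter count.** Oymak and Soltanolkotabi (2020) emphasized the gap between provable widths and the regime in which parameters just outnumber samples. Daniely (2020) reached that regime, up to logarithms, for shallow networks on Gaussian data. Bombari et al. (2022) reached it for deep smooth networks. Both results use the randomness of the inputs.

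**Failure of gradient methods.** Several negative results rely on neurons that are inactive at initialization (Brutzkus et al., 2018; Cheridito et al., 2021; Do et al., 2024). On orthogonal data this mechanism makes width of order $\log n$ necessary, and that order is also sufficient (Dana et al., 2025). The closest work is by Boursier and Flammarion (2025). They show that training itself can lead a two-layer ReLU network to a spurious stationary point, under a small initialization in the mean-field scaling. Our networks are deep, and their scale is within polylogarithmic factors of the usual kernel scaling.

**Tools.** We use the arc-cosine kernel (Cho and Saul, 2009), its power series (Daniely et al., 2016), and its contraction of angles with depth (Hayou et al., 2019). Lemma B.1 adapts the perturbation analyses of Zou et al. (2018) and Allen-Zhu et al. (2019). Lemma 5.4 follows the nonsmooth calculus of Davis et al. (2020) and Bolte and Pauwels (2021). The nearly monotone ratio in Lemma 5.6 is inspired by the normalized margin of Lyu and Li (2020). We prove the versions we need. Gaussian concentration, Bernstein's inequality, Gaussian matrix norms and covering numbers are used as in Vershynin (2018).

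## 3 Problem Setup and Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. In a vector identity, $O(a)$ denotes a vector of norm $O(a)$. The depth $L$ is always larger than a suitable absolute constant.

### 3.2 Problem Setup

With $\sigma(t)=\max(t,0)$ acting entrywise, the network is
$$f_W(x)=v^\top\sigma(W_L\,\sigma(\cdots\sigma(W_1x)\cdots)),\qquad W_l\in\mathbb R^{m_l\times m_{l-1}},\quad m_0=d,$$
where $W=(W_1,\dots,W_L,v)$. The training loss $L_S(W)$ is the average of $\ell(yf_W(x))$ over the $n$ examples $(x,y)$, with $y\in\{\pm1\}$ and $\ell(t)=\log(1+e^{-t})$.

All inputs have a common norm $\Gamma$. The data are *$\phi$-separated* if distinct inputs are at distance at least $\phi\Gamma$ and equal inputs have equal labels. Repeated examples are allowed, as in Zou et al. (2018).

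### 3.3 Optimization Algorithms

**Gaussian initialization.** Following He et al. (2015), all weights are independent. The entries of $W_l$ are $N(0,2/m_{l-1})$, and those of $v$ are $N(0,2/m_L)$.

**Gradient descent and stochastic gradient descent.** Given batches $\mathcal B_k$ of a fixed size $B$, the iteration is
$$W^{(k+1)}=W^{(k)}-\frac\eta B\sum_{(x,y)\in\mathcal B_k}\nabla_W\,\ell\big(yf_{W^{(k)}}(x)\big).$$
Gradients are computed by backpropagation with $\sigma'(0)=0$. GD uses the full sample at each step.

A batch sequence is *fair* if each of the $n$ examples occurs with asymptotic frequency $B/n$. Full batches, cyclic orders and reshuffling are fair. Independent uniform batches are fair almost surely.

### 3.4 Preliminaries

**The limiting kernel.** Let $\kappa_\circ(\cos x)=(\sin x+(\pi-x)\cos x)/\pi$, and let $\kappa$ be its $(L-1)$-fold iterate. Then $\kappa(t)=\sum_{j\ge0}q_jt^j$, with $q_j\ge0$ and $\sum_j q_j=1$. Define
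$$K(z,z')=\|z\|\|z'\|\,\kappa\Big(\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big),\qquad \psi(x)=\bigoplus_{j\ge0}\sqrt{q_j}\,x^{\otimes j}\quad(\|x\|\le1).$$
Thus $\langle\psi(x),\psi(x')\rangle=\kappa(\langle x,x'\rangle)$.

For a unit vector $u$ and $\vartheta\in(0,1]$, let $G(\vartheta,u)$ be the component of $\partial_\vartheta\psi(u\cos\vartheta)$ orthogonal to $\psi(u\cos\vartheta)$. Its norm $Q(\vartheta)$ does not depend on $u$. It measures how sensitive the kernel is to the radius of a cluster of angular radius $\vartheta$.

**Lemma 3.1.** The function $Q$ attains a maximum $Q_*\asymp1$, and is $O(L)$-Lipschitz on any range $\vartheta\asymp1/L$. There is an absolute $C_1\ge1$ such that $Q(\vartheta)\ge Q_*/2$ implies $1/(C_1L)\le\vartheta\le C_1/L$.

We fix a maximizer $\beta$ of $Q$.

**Parameters.** Set
$$\varepsilon=L^{-20},\quad \chi=L^{-1/8},\quad T=L^2,\quad R=L^3,\quad p=(\varepsilon/L^3)^3,\quad h=p^2/L^6,\quad \delta=h^7.$$
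Given $m\le e^L$, choose $M$, $N$ and $M'$ of the form $L^am$, and then $\varsigma$ of the form $L^a/\sqrt m$. The four exponents are absolute positive integers, chosen in this order, each sufficiently large in terms of the preceding ones. Put
$$m_1=m,\quad m_2=\dots=m_{L-1}=M,\quad m_L=M',\quad d=2N+2,$$
$$\omega=\sqrt{m/d},\qquad \gamma=\frac{\varsigma}{\varepsilon\omega},\qquad A=\Gamma\omega\sqrt{M'/d}.$$
Suppose $m\ge L^{2C}$ and $1\le\Gamma\le\sqrt d/L^C$, for a large enough $C$. Then these choices ensure
$$\omega R\le\delta,\qquad A\ge1/\varepsilon,\qquad A\gamma\le\varepsilon\omega,\qquad \gamma\le h^2,\qquad m\ge h^{-12}.\tag{3.1}$$

**The training set.** Let $e_*,e_0,e_1,\dots,e_{2N}$ be the standard basis of $\mathbb R^d$, and let $c_r=(1+r^2)^{-1/2}$. The inputs are the vectors $\Gamma x_i$, defined as follows.

- The *cluster* has $N$ examples of each label. For $1\le i\le2N$, set $x_i=c_r(e_*+re_i)$ with $r=\beta+y_i\gamma$.
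- The *outlier* is $x_0=e_0$, with $y_0=-1$. It is repeated $n_0=\lceil\gamma N/L^2\rceil$ times.

So the positive cluster points lie slightly farther from $e_*$ than the negative ones. We have $n=2N+n_0\le3N$. We write $\alpha=n_0/(\gamma N)\asymp L^{-2}$.

**Rescaled variables.** Let $V_l=\sqrt{m_{l-1}/m_l}\,W_l$, $\theta=v/\omega$ and $w=W/\omega$. The first and last blocks of $w$ are $V_1$ and $\theta$. For $V=(V_2,\dots,V_L)$, let
$$\Phi_V(z)=\sigma(V_L\cdots\sigma(V_2z)\cdots),$$
and let $J_V(z)$ be its backpropagation Jacobian, so that $\Phi_V(z)=J_V(z)z$. Then
$$f_i:=f_W(\Gamma x_i)=A\langle\theta,X_i\rangle,\qquad X_i=\Phi_V(\sigma(V_1x_i)).$$
A superscript $0$ marks initial values. We call $b=V_1e_*$ the *center*. We also write $\hat b=\sqrt{m/2}\,b$, $\xi_i=V_1^0e_i$ and $\bar\theta=\theta-\theta^0$.

## 4 Main Theory

### 4.1 Gradient Descent

**Theorem 4.1.** There are absolute constants $C$ and $L_0$ such that the following holds whenever $L\ge L_0$ and $L^{2C}\le m\le e^L$. In the construction of Section 3.4:

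1. The sample size $n$, the dimension $d$ and all hidden widths lie in $[m,L^Cm]$.
2. The data are $1/(CL)$-separated, and the distinct inputs are linearly independent. In particular, the data are linearly separable and $\inf L_S=0$.
3. With probability at least $1-e^{-L}$ over the initialization, for every $\Gamma\in[1,\sqrt d/L^C]$ there is $\eta_0>0$ such that GD with any step size $\eta\in(0,\eta_0]$ satisfies
$$L_S(W^{(k)})\ge n^{-1/2}\qquad\text{for all }k\ge0.$$
From some iteration on, every first-layer neuron is inactive on the outlier, and the network outputs exactly $0$ on it.

Taking $L=\lceil\log m\rceil$ and $\Gamma=\sqrt d/L^C$ gives the width lower bound.

**Corollary 4.2.** For arbitrarily large $n$, the failure in Theorem 4.1 occurs with all hidden widths at least $n/\mathrm{polylog}(n)$. Hence, for any constants $a,a'>0$, the condition
$$\min_l m_l\ \ge\ n^{1-a}\left(\frac{L\log n}{\phi}\cdot\frac{\max_l m_l}{\min_l m_l}\cdot\frac{\sqrt d}{\Gamma}\right)^{a'}$$
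does not guarantee that small-step GD converges to zero loss on $\phi$-separated data with constant probability.

**Remark 4.3.** At $\Gamma=\sqrt d/L^C$, the initial outputs have standard deviation of order $1$, and $\|\nabla_v f\|^2$ is of order $m$, both up to powers of $L$. These are the orders of the usual kernel scaling.

The theorem has the following limits.

- It concerns the fan-in initialization of He et al., with a trained output layer. Zou et al. (2018) use variance $2/m_l$, a fixed output layer, and widths within a constant factor of one another. We do not prove a lower bound for that exact model.
- The depth is at least logarithmic, the widths differ by powers of $L$, and $d$ is comparable to $n$.
- The threshold $\eta_0$ comes from compactness. It is not explicit, and it may depend on the initialization.
- We do not prove a matching upper bound.

### 4.2 Stochastic Gradient Descent

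**Theorem 4.4.** On the same event, part 3 of Theorem 4.1 holds for SGD with every fair batch sequence. The threshold $\eta_0$ may also depend on the sequence.

**Corollary 4.5.** For SGD with independent uniform batches of any size,
$$\liminf_{\eta\to0}\ \mathbb P\Big(\inf_kL_S(W^{(k)})\ge n^{-1/2}\Big)\ge1-e^{-L}.$$

The corollary follows from Theorem 4.4 by Fatou's lemma.

## 5 Proof of the Main Theory

The proof has five steps.

1. We record properties of the initialization (Theorem 5.1) and of the region $\|w-w^0\|\le R$ (Theorem 5.2).
2. We describe the direction in which the cluster pushes the output weights (Theorem 5.3).
3. We pass to a small-step limit and show that the output weights follow this direction (Lemmas 5.4–5.6).
4. We deduce that the network is positive on all features available to the outlier, so these features shrink to zero (Lemma 5.7).
5. We show that the discrete iterates reach zero features exactly, which is irreversible.

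Let $\mathcal Z$ be the set of unit vectors $z\ge0$ supported on $\{k:(\xi_0)_k>0\}$.

**Theorem 5.1.** With probability at least $1-e^{-L}/2$:

1. $\|b^0\|\le2$ and $\|\theta^0\|\le2/\omega$. For all $i$, $\|\xi_i\|\le2$ and $\|\xi_i\|_\infty\le C\sqrt{L/m}$.
2. $\|\sigma(b^0)\|$ and $\|\sigma(\xi_0)\|$ are $1+O(1/L)$, and $\langle z,\sigma(b^0)\rangle\le3/4$ for all $z\in\mathcal Z$.
3. A fraction $1/2+O(1/L)$ of the entries of $\hat b^0$ are positive, and a fraction $O(\chi^2)$ lie in $[-\chi^2,\chi^2]$.
4. $|\langle\theta^0,X_i^0\rangle|\le\varsigma$ for all $i$.

Let $\mathcal V$ be the set of $V$ with $\|V_l-V_l^0\|_F\le\delta\sqrt{m_{l-1}/m_l}$ for $2\le l\le L$. By (3.1), $\|w-w^0\|\le R$ implies $V\in\mathcal V$. For given $(V,b)$, define the mean feature at radius $r$ by
$$\bar X(r)=c_r\,\mathbb E\,\Phi_V(\sigma(b+r\xi)),\qquad \xi\sim N(0,2I/m).$$

**Theorem 5.2.** With probability at least $1-e^{-L}/2$, the following hold for all $V,V'\in\mathcal V$ and all nonzero $z,z'\in\mathbb R^m$:

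1. $|\langle\Phi_V(z),\Phi_{V'}(z')\rangle-K(z,z')|\le h^6\|z\|\|z'\|$.
2. $\|J_V(z)\|\le3$. If $\|z-z'\|\le h\|z\|$, then $\|J_V(z)-J_{V'}(z')\|\le\varepsilon$.
3. $\|J_V(z)^\top\theta^0\|\le\varepsilon$.
4. Whenever $\|w-w^0\|\le R$, for each sign and each unit vector $u$,
$$\frac1N\sum_{i\ge1:\ y_i=\pm1}\big\langle u,X_i-\bar X(\beta\pm\gamma)\big\rangle^2\le\varsigma^2.$$

From now on we work on both events. Define $P$ and $\nu$ by
$$\bar X(\beta\pm\gamma)=P\pm\gamma\nu.$$
Let $\Pi$ be the projection orthogonal to $P$, and let $\nu^\perp=\Pi\nu$. All of these depend on $(V,b)$.

Write $\rho=\|\sigma(b)\|$ and $\operatorname{dir}(b)=\sigma(b)/\rho$. A center with $\|b\|\le2R$ is *regular* if:

- (R1) $b_k=b_k^0$ whenever $\hat b_k^0\le-\chi^2$;
- (R2) $1/(4C_1^2)\le\rho\le4C_1^2$;
- (R3) $\|\operatorname{dir}(b)-\operatorname{dir}(b^0)\|\le L^{-1/2}$.

**Theorem 5.3.** For each regular $b$ there is $\vartheta=(1+O(\chi^2))\beta/\rho$ such that the following hold for all $V,V'\in\mathcal V$, with $P$, $\nu$ and $\Pi$ evaluated at $(V,b)$.

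1. $\|P\|\asymp1$, $\|\nu\|=O(1)$ and $\|\nu^\perp\|=Q(\vartheta)+O(\chi)$. Also $|\langle\theta^0,P\rangle|+|\langle\theta^0,\nu\rangle|=O(\varepsilon)$.
2. If $b'$ is regular and $\|\operatorname{dir}(b)-\operatorname{dir}(b')\|\ge L^{-1/2}/2$, then $\langle\nu^\perp(V,b),\nu^\perp(V',b')\rangle=O(\chi)$.
3. For $z\in\mathcal Z$, we have $\|\Pi\Phi_{V'}(z)\|=O(1/L)$ and $\langle\nu^\perp,\Phi_{V'}(z)\rangle\ge c/L$.
4. For $z\in\mathcal Z$ and unit $y\perp z$, we have $|\langle J_{V'}(z)y,P\rangle|+|\langle J_{V'}(z)y,\nu\rangle|=O(L^{-2})$.

Part 3 is the source of the failure. The cluster teaches the network that points farther from the center are more positive, and every feature vector available to the outlier is far from the center.

### 5.1 The Small-Step Limit

In the variable $w$, the algorithm minimizes
$$\Lambda(w)=\frac{n}{A\gamma N}\,(L_S-\log2)$$
with step size $\tilde\eta=\eta A\gamma N/(n\omega^2)$. Place iterate $k$ at time $k\tilde\eta$ and interpolate linearly. Freeze the curve if it leaves the ball of radius $R+1$ around $w^0$.

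Let $a_i=-\ell'(y_if_i)\in(0,1)$. Let $\mathcal D_i(w)$ be the convex hull of the backpropagation gradients of $f_i$ obtained by allowing either gate value at each zero preactivation.

**Lemma 5.4.** For a fair batch sequence, every sequence $\eta\to0$ has a subsequence whose curves converge uniformly on $[0,T]$ to a Lipschitz curve $w(t)$. As long as $\|w-w^0\|\le R$, for almost every $t$,
$$\dot w=\frac1{A\gamma N}\sum a_iy_ig_i\quad\text{with }g_i\in\mathcal D_i(w),\qquad \frac{d}{dt}\Lambda(w)=-\|\dot w\|^2.$$
The sum is over all $n$ examples.

*Proof.* The curves are uniformly Lipschitz, so the Arzelà–Ascoli theorem applies. Near a given $w$, every gradient of $f_i$ used by the algorithm is close to $\mathcal D_i(w)$. By fairness, each example receives an asymptotically equal share of the steps in every time interval. The sets $\mathcal D_i(w)$ are compact and convex, so shrinking the interval gives the first identity at each point of differentiability.

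A Lipschitz function has derivative zero almost everywhere on its zero set. Apply this to the preactivations, layer by layer. It gives $\dot f_i=\langle g,\dot w\rangle$ for all $g\in\mathcal D_i(w)$, at almost every $t$. The second identity follows. ∎

Two exact invariants hold for the iterates, and hence for the limit.

- If $\hat b_k^0\le-\chi^2$, neuron $k$ is initially inactive on the whole cluster, because $\beta\sqrt L=O(L^{-1/2})\ll\chi^2$. The outlier updates only the column $V_1e_0$. So this neuron's other weights never change, and (R1) always holds.
- Only the outlier updates $V_1e_0$, and a nonpositive entry of this column never changes. So the support of $z_0:=\sigma(V_1e_0)$ can only shrink, and $z_0/\|z_0\|\in\mathcal Z$ unless $z_0=0$.

Let $\tau$ be the first time at which $\|w-w^0\|=R$, or $\|z_0\|=2$, or equality holds in (R2) or (R3). Set $\tau=T$ if there is no such time in $[0,T]$. On $[0,\tau]$ the center is regular.

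**Lemma 5.5.** On $[0,\tau]$ we have $\langle\bar\theta,P\rangle=O(\varepsilon)$ and
$$\int_0^t\|\dot w\|^2\le\langle\bar\theta(t),\nu^\perp(t)\rangle+O(\varepsilon).\tag{5.1}$$
For almost every $t$ there is a scalar $\lambda=O(1+\|\dot\theta\|)$ with
$$\dot\theta=\nu+\lambda P+O(L^{-2}).\tag{5.2}$$

*Proof.* Since $\ell(t)-\log2=-t/2+\log\cosh(t/2)$,
$$\Lambda=-\Big\langle\theta,\frac1{2\gamma N}\sum_{i=1}^{2N}y_iX_i\Big\rangle+\frac1{A\gamma N}\sum_{i=1}^{2N}\log\cosh\frac{f_i}2+\frac\alpha A\big(\ell(-f_0)-\log2\big).$$
By Theorem 5.2(4), the vector paired with $\theta$ is within $\varsigma/\gamma=\varepsilon\omega$ of $\nu$. Also $\|\theta\|\le3/\omega$. By Theorem 5.3(1), the first term is therefore $-\langle\bar\theta,\nu\rangle+O(\varepsilon)$. The last term is at least $-\varepsilon$.

At time zero, Theorem 5.1(4) bounds the second term by $A\varsigma^2/\gamma\le\varepsilon$ and the third by $\alpha\varsigma\le\varepsilon$. Lemma 5.4 now gives
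$$\int_0^t\|\dot w\|^2+\frac1{A\gamma N}\sum_{i=1}^{2N}\log\cosh\frac{f_i}2\le\langle\bar\theta,\nu\rangle+O(\varepsilon).$$
The right side is $O(R)$, and $A\gamma R\le1$. Since $\log\cosh x\ge|x|-\log2$, the cluster average of $|f_i|$ is $O(1)$. The cluster average of $f_i$ is $A(\langle\theta,P\rangle+O(\varsigma/\omega))$. Hence $\langle\theta,P\rangle=O(\varepsilon)$, and so $\langle\bar\theta,P\rangle=O(\varepsilon)$. We may thus replace $\nu$ by $\nu^\perp$, which proves (5.1).

Let $\bar a_\pm$ be the averages of $a_i$ over the two classes of the cluster. By Theorem 5.2(4) and Cauchy–Schwarz,
$$\dot\theta=(\bar a_++\bar a_-)\nu+\frac{\bar a_+-\bar a_-}{\gamma}P-\alpha a_0X_0+O(\varsigma/\gamma).$$
The cluster average of $|f_i-A\langle\theta,P\rangle|$ is $O(A\gamma/\omega)=O(\varepsilon)$. The function $\ell'$ is Lipschitz and satisfies $\ell'(x)+\ell'(-x)=-1$. Therefore $\bar a_++\bar a_-=1+O(\varepsilon)$. Finally, $\alpha\|X_0\|=O(L^{-2})$. This proves (5.2), and the bound on $\lambda$ follows from $\|P\|\asymp1$. ∎

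The next lemma uses the choice of $\beta$ as a maximizer of $Q$. Put $t_0=1/L$ and
$$S(t)=\int_0^t\|\dot\theta\|,\qquad I(t)=\int_0^t\|\dot\theta\|^2.$$

**Lemma 5.6.** We have $\tau>t_0$. On $[t_0,\tau]$, conditions (R2) and (R3) hold strictly, and
$$\|w-w^0\|=O(t),\qquad \|\bar\theta\|\asymp S\asymp t,\qquad \frac{\bar\theta}{\|\bar\theta\|}=\frac{\nu^\perp}{\|\nu^\perp\|}+O(\chi^{1/2}).\tag{5.3}$$

*Proof.* **Initial interval.** By (5.1), $S^2\le tI\le Ct(S+\varepsilon)$, so $S=O(t+\varepsilon)$. Applying (5.1) again gives $\|w-w^0\|=O(t+\varepsilon)$. Thus $\tau>t_0$.

On $[0,t_0]$ we have $\rho=1+O(1/L)$. Lemma 3.1 and Theorem 5.3(1) give $\|\nu^\perp\|=Q_*+O(\chi)$ there. Projecting (5.2) gives, throughout $[0,\tau]$,
$$\|\dot\theta\|\ge\|\nu^\perp\|-O(L^{-2}).\tag{5.4}$$
Consequently $S(t_0)\ge ct_0$ and $I(t_0)/S(t_0)\ge Q_*-O(\chi)$.

**Alignment.** For $t\ge t_0$, (5.1) and (5.4) give $I/S\le\|\dot\theta\|+O(L^{-2})$. Hence
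$$\frac d{dt}\frac IS=\frac{\dot S}{S}\Big(\|\dot\theta\|-\frac IS\Big)\ge-CL^{-2}\,\frac{d}{dt}\log S.$$
Since $S(t)/S(t_0)=O(L^3)$, the bound $I/S\ge Q_*-O(\chi)$ persists. By (5.1),
$$(Q_*-O(\chi))S\le\langle\bar\theta,\nu^\perp\rangle\le\|\bar\theta\|\|\nu^\perp\|\le S\,(Q_*+O(\chi)).$$
Every inequality here is therefore tight up to a factor $1+O(\chi)$. This gives the last claim in (5.3), and also
$$\|\bar\theta\|\ge(1-O(\chi))S,\qquad \|\nu^\perp\|=Q_*+O(\chi).\tag{5.5}$$
By (5.4), $S\asymp t$.

**Norm of the center.** By (5.5), $Q(\vartheta)\ge Q_*/2$. Thus $\vartheta$ and $\beta$ both lie in $[1/(C_1L),C_1/L]$. It follows that $1/(2C_1^2)\le\rho\le2C_1^2$.

**Direction of the center.** Let $t_0\le t\le t'\le\min(2t,\tau)$, and let $e=\bar\theta(t')/\|\bar\theta(t')\|$. Then
$$\langle\bar\theta(t),e\rangle\ge\|\bar\theta(t')\|-\big(S(t')-S(t)\big)\ge S(t)-O(\chi t).$$
So the directions of $\bar\theta(t)$ and $\bar\theta(t')$ differ by $O(\chi^{1/2})$. There are $O(\log L)$ doublings between $t_0$ and $T$, and $\chi^{1/2}\log L\to0$. With the alignment just proved, this gives
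$$\langle\nu^\perp(t),\nu^\perp(t_0)\rangle\ge Q_*^2/2.$$
By Theorem 5.3(2), $\operatorname{dir}(b(t))$ is within $L^{-1/2}/2$ of $\operatorname{dir}(b(t_0))$. The latter is within $O(1/L)$ of $\operatorname{dir}(b^0)$, so (R3) is strict. ∎

**Lemma 5.7.** We have $\tau=T$, and $z_0(t)=0$ on $[T/2,T]$. For all $t\in[t_0,T]$, $V'\in\mathcal V$ and $z\in\mathcal Z$, the number $F=\langle\theta(t),\Phi_{V'}(z)\rangle$ satisfies
$$F\ge ct/L,\qquad J_{V'}(z)^\top\theta(t)=F\,\big(z+O(1/L)\big).\tag{5.6}$$

*Proof.* First let $t\in[t_0,\tau]$. By Theorem 5.2(3) and Lemma 5.5, $F=\langle\bar\theta,\Pi\Phi_{V'}(z)\rangle+O(\varepsilon)$. By (5.3) and Theorem 5.3(3),
$$F\ge\|\bar\theta\|\big(c/L-O(\chi^{1/2}/L)\big)-O(\varepsilon)\ge c't/L.$$
The component of $J_{V'}(z)^\top\theta$ along $z$ is $F$. For a unit vector $y\perp z$, integrate (5.2) against the fixed vector $J_{V'}(z)y$. Theorems 5.2(3) and 5.3(4) give
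$$|\langle\theta(t),J_{V'}(z)y\rangle|\le\varepsilon+O\big((t+S)/L^2\big)=O(F/L).$$
This proves (5.6) up to time $\tau$.

Every element of $\mathcal D_0(w)$ satisfies Euler's identity for the homogeneous map $V_1e_0\mapsto f_0$. It also vanishes at the negative entries of this column. Thus
$$\frac d{dt}\|z_0\|^2=-2\alpha a_0\langle\theta,\Phi_V(z_0)\rangle.$$
For $t\ge t_0$ we have $f_0\ge0$, so $a_0\ge1/2$. Hence $\|z_0\|$ is nonincreasing, and it decreases at rate at least $ct/L^3$ while it is positive.

Since $\|z_0(t_0)\|=1+O(1/L)$, the norm never reaches $2$. Lemma 5.6 excludes the other stopping conditions, so $\tau=T$. Finally, $\int_{t_0}^{T/2}ct/L^3\,dt\asymp L$, so $z_0$ vanishes by time $T/2$. ∎

### 5.2 Proof of Theorems 4.1 and 4.4

Parts 1 and 2 of Theorem 4.1 follow from the construction, since each distinct input has its own coordinate and $\beta\asymp1/L$. Two neurons per layer can represent any linear function, so $\inf L_S=0$.

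GD uses a fair batch sequence, so it remains to prove Theorem 4.4. Suppose its conclusion fails along a sequence $\eta\to0$. Pass to a subsequence as in Lemma 5.4.

For small $\eta$, all iterates up to time $T$ have $V\in\mathcal V$. By (5.6) and uniform convergence, those with times in $[T/2,T]$ satisfy, for every $z\in\mathcal Z$,
$$J_V(z)^\top\theta=F(z+e),\qquad F\ge1,\quad e\perp z,\quad\|e\|\le1/10.$$
Suppose $z_0\ne0$ throughout this interval, and write $z=z_0/\|z_0\|$. A step whose batch contains the outlier replaces $z_0$ by
$$\sigma\big(z_0-s(z+e)\big),$$
where $e$ is restricted to the support of $z_0$. Here $c'\eta\le s\le C'\eta$, with positive $c',C'$ independent of $\eta$. There are two cases.

- If $s\ge\|z_0\|$, the vector inside $\sigma$ has nonpositive inner product with $z$. So at least one coordinate leaves the support permanently. This happens at most $m$ times, and each such step increases the norm by at most $2s$.
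- If $s<\|z_0\|$, the norm decreases by at least $9s/10$.

By fairness, the interval contains at least $c''/\eta$ steps involving the outlier, with $c''>0$ independent of $\eta$. The net decrease in $\|z_0\|$ therefore stays bounded away from zero as $\eta\to0$. But $\|z_0\|$ at time $T/2$ tends to zero by Lemma 5.7, a contradiction. Thus $z_0=0$ at some iterate by time $T$, and at all later iterates.

From then on,
$$L_S\ge\frac{n_0\log2}{n}\ge\frac{\gamma\log2}{3L^2}\ge m^{-1/2}\ge n^{-1/2}.$$
Up to time $T$, the formula for $\Lambda$ in Lemma 5.5 gives $\Lambda\ge-O(T)$ along the limit curve. Hence the iterates satisfy $L_S\ge\log2-O(A\gamma T)\ge1/2$ for small $\eta$. The conclusion thus holds for all small $\eta$ in the subsequence, contrary to its choice. ∎

## 6 Conclusions and Future Work

We have shown that a general convergence guarantee for He-initialized deep ReLU networks on separated data must require nearly linear width. The obstruction appears on linearly separable data, in networks with almost quadratically many parameters. It is caused by the training dynamics and is unrelated to expressive power.

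Three questions remain. Does the lower bound hold at constant depth, with equal widths and input norm exactly $\sqrt d$? Can large steps or normalization layers prevent the failure? Can a constant fraction of the examples be lost?

## Appendix A. Proof of Lemma 3.1

Since $\kappa_\circ'(\cos x)=1-x/\pi$, we have $\kappa'(1)=1$. So $\pi_j=jq_j$ is a probability distribution.

For $x\in(0,\pi/2]$, define $x_+$ by $\cos x_+=\kappa_\circ(\cos x)$. Then
$$\cos x_+-\cos x=(\sin x-x\cos x)/\pi\ge cx^3.$$
Hence $x_+\le x-cx^2$, and $1/x_+\ge1/x+c$. Iterating from $x=\pi/2$, and separately applying the chain rule, gives
$$\sum_{j\ge1}q_j\le\frac C{L^2},\qquad \kappa'(\cos x)\ge(1-x/\pi)^L,\qquad \sum_j\pi_j(1-\cos^jx)\le Lx.\tag{A.1}$$
The first and third bounds show that $\pi$ gives mass at least $1/2$ to an interval $[cL^2,CL^2]$.

Abbreviate $\psi=\psi(u\cos\vartheta)$. Then
$$\|\partial_\vartheta\psi\|^2=\tan^2\vartheta\sum_j\pi_j\,j\cos^{2j}\vartheta.$$
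At $\vartheta=1/L$ this is at least $c$. We have $\cos^2\vartheta\le e^{-\vartheta^2}$ and $j\vartheta^2e^{-j\vartheta^2}\le C(1-\cos^j\vartheta)$. With (A.1), these give
$$\|\partial_\vartheta\psi\|^2\le C\min\{1,\ L\vartheta,\ (L\vartheta)^{-2}\}.$$
Also $\|\psi\|\asymp1$, and
$$G=\partial_\vartheta\psi+\lambda_\vartheta\psi,\qquad \lambda_\vartheta=\sin\vartheta\cos\vartheta\,\frac{\kappa'(\cos^2\vartheta)}{\kappa(\cos^2\vartheta)}=O(\vartheta).\tag{A.2}$$
These facts prove the claims about the maximum and the set $\{Q\ge Q_*/2\}$. Finally,
$$\|\partial_\vartheta^2\psi\|^2\le C\sum_j\pi_j(j^3\vartheta^4+j)e^{-j\vartheta^2}\le C/\vartheta^2.$$
Thus $\|\partial_\vartheta G\|\le C/\vartheta$, which gives the Lipschitz bound. ∎

We record three consequences of (A.1). First, $\lambda_\vartheta\asymp1/L$ when $\vartheta\asymp1/L$. Second, any two values of $\psi$ are within $O(1/L)$ of each other. Third,
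$$|\kappa^{(i)}(t)|\le CL^{-2}(1-|t|)^{-i}\qquad(i=1,2).\tag{A.3}$$

## Appendix B. Proof of Theorems 5.1 and 5.2

Fix a unit vector $z\in\mathbb R^m$. Let $D_l$ be its diagonal gate matrices in the initial network. Call a diagonal matrix $\hat D_l$ *admissible* if its entries lie in $[0,1]$ and it differs from $D_l$ in at most $pm_l$ places. For $2\le j\le k\le L$, write
$$U_{k,j}=D_kV_k^0\cdots D_jV_j^0,\qquad \hat U_{k,j}=\hat D_kV_k\cdots\hat D_jV_j.$$
Empty products are the identity.

**Lemma B.1.** With probability at least $1-\exp(-M/L^{O(1)})$, the following hold for every $r\le2h$ and all $V$ with $\max_l\|V_l-V_l^0\|\le r$.

1. $\|U_{k,2}\|\le2$. For all admissible gates, $\|\hat U_{k,j}\|\le CL^3$ and $\|\hat U_{k,2}-U_{k,2}\|\le\varepsilon/2$.
2. If $\|z'-z\|\le r$, each hidden vector of $(V,z')$ is within $CL^4r$ of that of $(V^0,z)$. At most $pm_l/2$ gates differ at layer $l$.

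*Proof.* **Estimates at initialization.** We have $\|V_l^0\|\le4$ for all $l\ge2$, with the required probability.

Condition on the layers below $l$, and fix a vector $u$. By symmetry of the Gaussian rows, $\|D_lV_l^0u\|^2$ is an average of independent subexponential variables with mean $\|u\|^2$. It lies within a factor $1\pm1/(10L)$ of its mean, except with probability $2e^{-cM/L^2}$. Hence all hidden vectors have norm in $[1/2,2]$.

A net argument then bounds $U_{k,j}$ by $2$ on any fixed subspace of dimension at most $c'M/L^2$. This applies to $\mathbb R^m$. Splitting $\mathbb R^M$ into $O(L^2)$ orthogonal subspaces of that size gives $\|U_{k,j}\|\le CL$.

By Chernoff's bound, at most $pm_l/4$ preactivations at layer $l$ have modulus below $p/(8\sqrt{m_l})$.

Let $E,E'$ range over coordinate projections that keep at most a fraction $p$ of the coordinates. The ranges of $U_{k-1,j}E'$, for $j\ge3$, and of $U_{k-1,2}$ have dimension at most $pM$. They are independent of $V_k^0$. On each of them, $EV_k^0$ has norm at most $C\sqrt{p\log(e/p)}\le p^{1/3}$. This follows from the Gaussian matrix bound and a union bound over $E,E'$. Thus
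$$\|EV_k^0U_{k-1,j}E'\|\le CLp^{1/3},\qquad \|EV_k^0U_{k-1,2}\|\le2p^{1/3}.\tag{B.1}$$

**Part 1.** For a unit vector $u$, put $u_l=\hat U_{l,j}u$. Then
$$u_k=U_{k,j}u+\sum_{l=j}^kU_{k,l+1}(s_l+s_l'),$$
where $s_l=(\hat D_l-D_l)V_l^0u_{l-1}$ is sparse and $\|s_l'\|\le r\|u_{l-1}\|$. Let $s=\max_l\|s_l\|$ and $Y=\max_l\|u_l\|$. This expansion and (B.1) give
$$Y\le CL+CL^2(s+rY),\qquad s\le a+CL^2p^{1/3}s+CL^2rY.$$
Here $a=CL$ in general, and $a=2p^{1/3}$ when $j=2$. It follows that $Y\le CL^3$. When $j=2$,
$$\|u_k-U_{k,2}u\|\le CL^2(p^{1/3}+L^5r)\le\varepsilon/2.$$

**Part 2.** Induct on $l$. At each lower layer, the difference of the activations is a diagonal matrix of secant slopes times the difference of the preactivations. By induction these matrices are admissible. Telescoping and part 1 bound the preactivation difference at layer $l$ by $CL^4r$. The number of changed gates is therefore at most
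$$pm_l/4+CL^8r^2m_l/p^2\le pm_l/2.\qquad∎$$

**Proof of Theorem 5.2.** Apply Lemma B.1 on a $\delta$-net of the unit sphere of $\mathbb R^m$. The net has log-cardinality $O(m\log L)$, so the union bound succeeds when the exponent of $M$ is large.

**Part 2.** By homogeneity, assume $\|z\|=1$. Compare both Jacobians with the initial Jacobian at a net point within $\delta$ of $z$, and apply Lemma B.1. The same argument shows that the map from $z$ to any hidden layer is $3$-Lipschitz.

**Part 1.** Fix two net points. Conditionally on one layer, Bernstein's inequality puts their Gram matrix at the next layer within $h^7$ of its mean. The failure probability is $Ce^{-cMh^{14}}$. The mean preserves squared norms and applies the $1$-Lipschitz map $\kappa_\circ$ to the correlation. So the accumulated error is $O(Lh^7)$, simultaneously for all pairs of net points. Passing to general unit vectors and $V,V'\in\mathcal V$ adds $O(L^4\delta)$, by Lemma B.1(2). The total is below $h^6$.

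**Part 3.** Let $\iota=M/M'$ and $p'=\iota^{1/4}$. Take an $\iota$-net of the unit sphere of $\mathbb R^M$. By Chernoff's bound and a union bound, for every net point $u$, at most $p'M'/4$ entries of $V_L^0u$ have modulus below $p'/(8\sqrt{M'})$.

Changing $u$ by $\iota$ and $V_L^0$ by $\sqrt\iota$ changes this vector by at most $5\sqrt\iota$. So at most $p'M'$ gates change. All last-layer gate matrices $D$ that arise from $\mathcal V$ therefore belong to a family determined by $V_L^0$, of log-cardinality $O(M'p'\log(e/p'))$.

For each such $D$, the vector $(V_L^0)^\top Dv^0$ is conditionally Gaussian in $\mathbb R^M$, with covariance at most $32I/M'$. A union bound gives
$$\|V_L^\top Dv^0\|\le C\sqrt{p'\log(e/p')}+2\sqrt\iota.$$
Choose $M'$ so that this is at most $\varepsilon\omega/3$. The Jacobian of the lower layers has norm at most $3$, which proves part 3.

**Part 4.** Condition on the upper layers, and fix $r=\beta\pm\gamma$. Let $z_l(\xi)$ be the output of layer $l$ when $z_1=\sigma(b+r\xi)$. This is a $1$-Lipschitz function of $\xi$. Hence $\langle u,z_l-\mathbb Ez_l\rangle$ has subgaussian norm $O(m^{-1/2})$ for every unit $u$. By Bernstein's inequality, its empirical second moment over the $N$ vectors $\xi_i$ of one class is at most $C(1+H/N)/m$, except with probability $2e^{-H}$.

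First restrict to $\|b\|\le2R$ and to $V\in\mathcal V$ such that each $V_l-V_l^0$ has rank at most one. The triple $(b,V,u)$ then has $O(LM')$ real parameters. The outputs are $e^{O(L)}(1+\|\xi\|)$-Lipschitz in these parameters. Since $m\le e^L$, a net of log-cardinality $O(L^2M')$ approximates them to within $1/m$. So, uniformly over this class and over $l$, both the empirical and the Gaussian second moments are at most
$$\varsigma_0^2:=CL^2M'/(mN).$$

For general $V\in\mathcal V$, build a network $\tilde V$ in the restricted class, layer by layer. Let $\tilde V_l-V_l^0$ be $V_l-V_l^0$ composed with the projection onto the span of $\mathbb E\tilde z_{l-1}$. Then
$$(V_l-\tilde V_l)\tilde z_{l-1}=(V_l-\tilde V_l)(\tilde z_{l-1}-\mathbb E\tilde z_{l-1}).$$
Under either measure, this vector has root mean square norm at most $\|V_l-\tilde V_l\|_F\,\varsigma_0\le\delta\varsigma_0$.

For each nonzero $z_1$, the secant gates between the two networks are admissible for a common net point, by Lemma B.1(2). Telescoping therefore bounds the root mean square of $\|z_L-\tilde z_L\|$ by $CL^4\delta\varsigma_0\le\varsigma_0$, under both measures. Consequently, the empirical root mean square of $\langle u,z_L-\mathbb Ez_L\rangle$ is at most $3\varsigma_0$.

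Finally, $\sum_i\|V_1e_i-\xi_i\|^2\le R^2$. Replacing $\xi_i$ by $V_1e_i$ thus adds at most $R/\sqrt N\le\varsigma_0$. Choose $\varsigma\ge4\varsigma_0$. The failure probabilities sum to less than $e^{-L}/2$. ∎

**Proof of Theorem 5.1.** Parts 1–3 follow from Gaussian tails, Bernstein's inequality and union bounds, using $\log(md)=O(L)$. For the last claim of part 2, the squared norm of $\sigma(b^0)$ restricted to $\{k:(\xi_0)_k>0\}$ concentrates at $1/2$.

For part 4, condition on hidden layers satisfying Theorem 5.2(2), so that $\|X_i^0\|=O(1)$. This excludes an event of probability at most $e^{-cm}$. Then $\langle\theta^0,X_i^0\rangle$ is Gaussian with variance $O(1/(\omega^2M'))=O(1/m)$, while $\varsigma\ge L/\sqrt m$. ∎

## Appendix C. Proof of Theorem 5.3

We first compute in the feature space of $\kappa$, and then transfer the result to the network.

**First-layer moments.** For $r\in[\beta/2,2\beta]$, let
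$$\mu=\mathbb E\sigma(b+r\xi),\qquad s^2=\mathbb E\|\sigma(b+r\xi)-\mu\|^2,\qquad Z^2=\|\mu\|^2+s^2.$$
Primes on these functions denote derivatives in $r$. Put $t_k=\hat b_k/r$.

For all but $O(\chi^2m)$ indices, $t_k$ has the sign of $b_k^0$ and $|t_k|\ge cL^{3/4}$. To see this, consider three groups of indices.

- Those with $\hat b_k^0\le-\chi^2$ are covered by (R1).
- Those with $|\hat b_k^0|\le\chi^2$ number $O(\chi^2m)$.
- Among the rest, (R3) allows only $O(mL^{-1}\chi^{-4})=O(\chi^4m)$ indices with $\sigma(\hat b_k)/\rho<\chi^2/4$.

Let $\varphi$ be the standard normal density, and let $\zeta(t)=\operatorname{Var}\sigma(t+g)$ for standard normal $g$. Then
$$\mu_k'=\sqrt{2/m}\,\varphi(t_k),\qquad s^2=\frac{2r^2}m\sum_k\zeta(t_k).$$
The functions $\zeta$, $t\zeta'$ and $t^2\zeta''$ are bounded. Both $\zeta-1_{\{t>0\}}$ and $t\zeta'$ are $O(e^{-t^2/4})$. Differentiating and using Theorem 5.1(3) gives
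$$s=r(1+O(\chi^2)),\quad s'=1+O(\chi^2),\quad \|\mu'\|=O(\chi),\quad \|\mu''\|+|s''|=O(L).\tag{C.1}$$
Also $\|\mu-\sigma(b)\|=O(1/L)$.

**The limiting mean feature.** Let $u=\mu/\|\mu\|$, $\vartheta=\arctan(s/\|\mu\|)$ and
$$\Psi(r)=c_rZ\,\psi(\mu/Z)=c_rZ\,\psi(u\cos\vartheta).$$
At $r=\beta$ we have $\vartheta=(1+O(\chi^2))\beta/\rho$ and $u=\operatorname{dir}(b)+O(1/L)$. Moreover,
$$Z\vartheta'=s'\cos\vartheta-\|\mu\|'\sin\vartheta=1+O(\chi^2).$$
Since $u'\perp u$, the derivative of $\psi$ in direction $u'$ has squared norm $\kappa'(\cos^2\vartheta)\|u'\|^2=O(\chi^2)$. Hence $\|\Psi\|\asymp1$ and $\|\Psi'\|=O(1)$. The component of $\Psi'$ orthogonal to $\Psi$ is
$$\Psi'^\perp=G(\vartheta,u)+O(\chi).\tag{C.2}$$
The power series of $\psi$, (C.1) and the bound $1-\|\mu/Z\|^2\ge c/L^2$ also give $\|\Psi''\|=O(L^4)$.

**Transfer to the network.** We claim that the correspondence
$$P\leftrightarrow\Psi(\beta),\qquad \nu\leftrightarrow\Psi'(\beta),\qquad \Phi_{V'}(z)\leftrightarrow\psi(z)\quad(\|z\|=1)$$
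preserves all inner products up to $O(\varepsilon)$. This includes inner products between vectors that come from different regular centers and different elements of $\mathcal V$.

By Gaussian concentration, $\|\sigma(b+r\xi)\|$ is within $O(m^{-1/2})$ of $Z$ in root mean square. The inner product of two independent such vectors is equally close to the inner product of their means. The function $(a,t)\mapsto a\kappa(t/a)$ is Lipschitz on $\{|t|\le a\}$. Theorem 5.2(1) and (3.1) therefore show that $\bar X(r)\leftrightarrow\Psi(r)$ and $\Phi_{V'}(z)\leftrightarrow\psi(z)$ preserve inner products up to $O(h^6)$.

Now let $|r-\beta|\le h^2$. Write $z_r=\sigma(b+r\xi)$, and let $D_r$ be its gate matrix. Outside an event of probability $O(1/m)$, we have $\|z_r-z_\beta\|\le h\|z_\beta\|$. A one-dimensional Gaussian integral in each coordinate gives
$$\mathbb E\|(D_r-D_\beta)\xi\|^2\le C|r-\beta|/\beta\le CLh^2.$$
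By Theorem 5.2(2), the derivative
$$\bar X'(r)=c_r'\,\mathbb E\Phi_V(z_r)+c_r\,\mathbb E\big[J_V(z_r)D_r\xi\big]\tag{C.3}$$
is bounded, and varies by $O(\varepsilon)$ on this interval. Since $\gamma\le h^2$,
$$P=\bar X(\beta)+O(\varepsilon),\qquad \nu=\frac{\bar X(\beta+h^2)-\bar X(\beta)}{h^2}+O(\varepsilon).$$
The corresponding difference quotient of $\Psi$ is $\Psi'(\beta)+O(L^4h^2)$. Taking difference quotients increases the error in inner products to at most $O(h^6/h^4)$. This proves the claim. Since $\|\Psi\|\asymp1$, the claim extends to the projections orthogonal to $P$ and $\Psi$.

**Part 1.** The norm estimates follow from the claim and (C.2). The bounds involving $\theta^0$ follow from Theorem 5.2(3), the identity $\Phi_V(z)=J_V(z)z$, and (C.3).

**Part 2.** Let $(\tilde\vartheta,\tilde u)$ be associated with $b'$. Then $0\le\langle u,\tilde u\rangle\le1-c/L$. By (A.3), $\kappa'$ and $\kappa''$ are $O(1)$ on this range. Expand $\langle G(\vartheta,u),G(\tilde\vartheta,\tilde u)\rangle$ using (A.2). Every term contains one of $\sin\vartheta,\lambda_\vartheta$ and one of $\sin\tilde\vartheta,\lambda_{\tilde\vartheta}$. The inner product is thus $O(L^{-2})$. Now apply (C.2) and the claim.

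**Part 3.** For $z\in\mathcal Z$, Theorem 5.1(2) and (R3) give $0\le\langle z,u\rangle\le0.8$. By (A.2) and (A.3),
$$\langle G(\vartheta,u),\psi(z)\rangle\ge\lambda_\vartheta q_0-O(L^{-3})\ge c/L.$$
The vector $\psi(z)$ is within $O(1/L)$ of the line spanned by $\Psi$. The error in (C.2) is orthogonal to that line, so it changes this inner product by only $O(\chi/L)$. The claim transfers both conclusions to the network.

**Part 4.** By Theorem 5.2(2),
$$J_{V'}(z)y=\frac{\Phi_{V'}(z+h^2y)-\Phi_{V'}(z)}{h^2}+O(\varepsilon).$$
Normalizing $z+h^2y$ changes the quotient by $O(h^2)$. As in the transfer step, it suffices to bound the gradients in $z$ of
$$\langle\psi(z),\Psi(r)\rangle=c_rZ\,\kappa(\langle z,\mu/Z\rangle)$$
and of its $r$-derivative, on the region $|\langle z,u\rangle|\le0.9$. Each term of these gradients is a bounded factor times $\kappa'$ or $\kappa''$. By (A.3), both gradients are $O(L^{-2})$. ∎
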